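# Tight welfare bounds for the shared-revenue Bertrand game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the shared-revenue Bertrand game of Pabari et al., a retailer admits a more efficient seller in return for a referral fee and then competes with it on price. For some parameters this benefits both firms and their customers. We determine how badly that conclusion can fail. For concave demand, every pure equilibrium with undominated retailer prices keeps more than $1/\sqrt2$ of the welfare, and more than $\sqrt2-1$ of the output, of the retailer selling alone. Both constants are tight under the seller's preferred equilibrium selection, in markets where customers lose almost all their surplus and the firms gain almost nothing. In the same setting we find the exact guarantee as a function of the equilibrium fee, and as a function of the strength of the seller's outside option. We also find the exact constants for $\lambda$-concave demand, $-1<\lambda\le1$. The welfare constant is about $0.594$ for log-concave demand and tends to zero as $\lambda\downarrow-1$.

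## 1 Introduction

### 1.1 Motivation

Opening a store to a lower-cost seller looks like a safe way to improve a market. Production gets cheaper, the retailer can still undercut, and nobody is forced to take part. Pabari et al. [2025] model this arrangement and identify parameters for which both firms and their customers gain. They also observe that some equilibria have higher prices, but do not bound the damage.

The damage can be large. Let demand be $145-p$ at prices $p\le140$ and zero above. Let the retailer's cost be $125$ and the seller's cost be $119$.

- **(A)** Alone, the retailer sells $10$ units at $135$. It earns $100$, and customers keep a surplus of $37.5$.
- **(B)** At a $15\%$ referral fee, the seller breaks even by selling $5$ units at $140$. The retailer collects $105$, so it does not undercut. Customers keep nothing.

If the seller charges its best price among those the retailer would not undercut, then $15\%$ is the retailer's optimal fee. Any fee low enough to bring the seller's optimal price below $140$ yields at most $100$. Thus admitting a more efficient firm lowers welfare from $137.5$ to $105$. We ask how much worse this can get, and whether low fees or an outside option prevent it.

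### 1.2 Overview

We study the following game.

---

**Shared-Revenue Bertrand Game** [Pabari et al., 2025]

**Parameters.** Demand $q$, costs $c_s<c_r$, and a cost of leaving $\delta\in(0,c_r-c_s)$.

**Gameplay.**

1. The retailer announces a fee $\alpha\in(0,1)$.
2. The seller stays or leaves.
3. Both firms post prices simultaneously. A seller who stayed pays the retailer a share $\alpha$ of its revenue. A seller who left has cost $c_s+\delta$.

In the *fee optimization game*, the seller cannot leave.

---

Our guarantees cover all pure equilibria with undominated retailer prices. Each is tight under the highest-price selection $\overline\rho$ of Pabari et al., which is the one the seller prefers.

| Demand | Benchmark | Exact welfare guarantee | Theorem |
|---|---|---|---|
| Concave | Retailer alone | $1/\sqrt2\approx0.707$ | 1 |
| $\lambda$-concave | Retailer alone | Explicit; $\approx0.594$ if log-concave | 2 |
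| Concave, given the fee | Retailer alone | Explicit; $\approx0.710$ at a $15\%$ fee | 3 |
| Concave, given $\delta/(c_r-c_s)$ | Retailer alone | Explicit; always below $1$ | 4 |
| Concave | Both firms, no program | $2/(1+2\sqrt2)\approx0.522$ | 5 |

Section 3 contains the argument behind all five results. A large loss requires steep demand between the equilibrium price and the retailer's own monopoly price, and a large drop in output. If demand is too steep there, the retailer would rather sell alone. If output drops too far, it would rather lower the fee. We combine these two constraints into one inequality, and show that markets satisfying it strictly can be approximated by actual equilibria. Sections 4–6 derive the constants.

### 1.3 Related work

The source of the loss is double marginalization [Spengler, 1950], and its qualitative possibility is known. Faulí-Oller and Sandonís [2002] show that licensing to a rival can reduce welfare. Etro [2021] finds that seller market power can make a marketplace enter too little from its customers' point of view. Hagiu et al. [2022] study how a platform's own offer squeezes a seller's price, and Hervas-Drane and Shelegia [2025] study fee regulation in retailer-led marketplaces. Ding et al. [2025] make the comparison opposite to ours, adding the operator to a seller's monopoly. To our knowledge, no worst-case ratio was known for adding the seller to the retailer's monopoly.

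Existing worst-case bounds use other benchmarks. Eden et al. [2023] compare a fee-setting platform with first-best welfare. Liu et al. [2026] bound the revenue lost by selling through an intermediary. They obtain constant factors for strongly regular distributions and none for regular ones, a pattern that reappears in Theorem 2.

We borrow three ideas. Comparing demand with the boundary member of its concavity class follows Anderson and Renault [2003]. Extremal demand curves with a flat top appear in Condorelli and Szentes [2022]. The advantage of a percentage fee over a per-unit fee, visible in (4) below, goes back to Suits and Musgrave [1953].

## 2 Preliminaries

### 2.1 Assumptions on demand

Inverse demand $P=q^{-1}$ is continuous on $[0,\overline Q]$, with $P(0)=p_{\max}$ and $P(\overline Q)=0$. It has a continuous negative derivative on $(0,\overline Q)$. Costs satisfy $0<c_s<c_r<p_{\max}$. All our bounds are ratios, so we are free to choose the units of quantity and money.

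For $\lambda\in(-1,1]$, demand is **$\lambda$-concave** if $-P'(z)z^{1-\lambda}$ is nondecreasing. Equivalently, $(q^\lambda-1)/\lambda$ is concave, read as $\ln q$ when $\lambda=0$. The case $\lambda=1$ is concave demand, which contains every curve allowed by Pabari et al. We assume $\lambda$-concavity for some $\lambda$ throughout.

Marginal revenue $M(z)=P(z)+zP'(z)$ is then strictly decreasing (Appendix B.1). Hence the profit of a monopolist with cost $k\in(0,p_{\max})$ is single-peaked in price, with its peak at the quantity where $M=k$.

### 2.2 Key payoffs and prices

Prices lie in $[0,p_{\max}]$, and the cheaper firm fulfills all demand. Ties go to the seller, as they do in the equilibria of Pabari et al. In their notation, the payoffs in the staying subgame are

$$\pi_{r,r}(p)=(p-c_r)q(p),\qquad \pi_{r,s}(p)=\alpha pq(p),\qquad \pi_{s,s}(p)=((1-\alpha)p-c_s)q(p).$$

The second subscript names the firm that fulfills demand. The maximizers of $\pi_{r,r}$ and $\pi_{s,s}$ are $p_{r^*}$ and $p_{s^*}$. We also use

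$$p_{r_{\rm ind}}=\frac{c_r}{1-\alpha},\qquad p_{s_{\rm ind}}=\frac{c_s}{1-\alpha},\qquad \check p=\min\{p_{r_{\rm ind}},p_{r^*}\}.$$

If the seller leaves, we take the standard Bertrand outcome, as they do. The retailer earns zero and the seller earns

$$L=\max_{p\le c_r}\,(p-c_s-\delta)q(p)>0$$

at the maximizing price $p^{(\ell)}$. The seller stays exactly when staying pays at least $L$. Setting $L=0$ gives the fee optimization game.

### 2.3 Equilibria and benchmarks

A **strategy profile** $\rho$ assigns to each fee a pure Nash equilibrium $(p_r,p_s)$ of the staying subgame with $p_r\ge\check p$. Retailer prices below $\check p$ are weakly dominated [Pabari et al., 2025, Section 4.1], so all of their admissible profiles qualify. An **equilibrium** is such a profile together with a fee that maximizes the retailer's payoff. We assume neither continuity nor Pareto optimality of $\rho$.

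Consumer surplus at output $z$ is $CS(z)=\int_0^z(P(u)-P(z))\,du$. An equilibrium with output $x$ has welfare $W=\pi_r+\pi_s+CS(x)$. For the retailer alone, write

$$y=q(p_{r^*}),\qquad \pi_0=\pi_{r,r}(p_{r^*}),\qquad W_0=\pi_0+CS(y).$$

We call a bound **tight** if there is a sequence of games, each with an equilibrium under $\overline\rho$ (defined next), such that the ratio converges to the bound along every choice of these equilibria. For $\lambda=1$, our sequences use smooth, strictly concave demand.

## 3 Equilibrium analysis

### 3.1 The staying subgame

We need only a few facts about pricing. They agree with the characterization of Pabari et al., and Appendix B proves them for every $\lambda$.

**Lemma 1.** *Fix a profile $\rho$ and a fee.*

*(a) If the retailer fulfills demand, its price is $p_{r^*}$.*

*(b) If the seller fulfills demand at $p$, then $\pi_{r,s}(p)\ge\pi_{r,r}(\min\{p,p_{r^*}\})$.*

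*(c) If $p_{s_{\rm ind}}<\check p$, the seller fulfills demand at $\min\{p_r,p_{s^*}\}$ and earns at least $\pi_{s,s}(p')$ for every $p'\le\check p$.*

*Moreover, the seller stays in every equilibrium.*

Let $p^\circ=p_{r_{\rm ind}}$ if $p_{r_{\rm ind}}\le p_{r^*}$. Otherwise let $p^\circ$ be the price $p^\dagger>p_{r^*}$ at which $\pi_{r,s}=\pi_0$. This is the highest price that the retailer would not undercut. The highest-price selection of Pabari et al. has the outcomes of

$$\overline\rho(\alpha)=\begin{cases}(p^\circ,\ \min\{p^\circ,p_{s^*}\})&\text{if }p_{s_{\rm ind}}\le p^\circ,\\ (p_{r^*},\ \min\{p_{s_{\rm ind}},p_{\max}\})&\text{otherwise.}\end{cases}$$

**Lemma 2.** *$\overline\rho$ is a strategy profile. It gives the retailer more than $\pi_0$ in the staying subgame if and only if $\pi_{r,s}(p_{s^*})>\pi_0$, and in that case the seller fulfills demand at $p_{s^*}$.*

### 3.2 A necessary condition for harm

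Call an equilibrium **harmful** if $x<y$. All other equilibria have $W\ge W_0$. Indeed, either the retailer sells at $p_{r^*}$, or the seller sells $x\ge y$ at a price above $c_s$, which gives $W=\int_0^x(P-c_s)\ge W_0$.

In a harmful equilibrium, Lemma 1 shows that the seller fulfills demand at a price $p>p_{r^*}$ and that $\pi_r\ge\pi_0>0$. Whenever we analyze a harmful equilibrium, we choose units so that

$$y=1,\qquad \pi_r=1,\qquad\text{and write } t=x\in(0,1).$$

Thus $\alpha pt=1$. Define a flat-topped comparison curve and, for $z\ge t$, its marginal revenue:

$$\phi(z)=p-\int_t^{\max\{z,t\}}u^{\lambda-1}du,\qquad \mu(z)=\phi(z)-z^\lambda.\tag{1}$$

The function $\mu$ is strictly decreasing.

Since $M(1)=c_r$, we have $-P'(1)=\pi_0\le1$. By $\lambda$-concavity, $-P'(u)\le u^{\lambda-1}$ on $(0,1]$. Therefore

$$P\ge\phi\quad\text{and}\quad M\ge\mu\qquad\text{on }[t,1].\tag{2}$$

Put $I_\lambda(t)=\int_t^1u^\lambda du$. As $CS'(u)=-uP'(u)$, we also get $CS(1)\le CS(t)+I_\lambda(t)$, and so

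$$W=1+\pi_s+CS(t),\qquad W_0\le1+I_\lambda(t)+CS(t).\tag{3}$$

In particular, $W/W_0\ge1/(1+I_\lambda(t))$.

It remains to bound $t$ by considering other fees. After a change of fee, $\rho$ may select a very different price, or the seller may leave. The next lemma gives deviations that are safe against both.

**Lemma 3.** *In a harmful equilibrium, suppose that $z\in(0,1]$ and $\alpha'\in(0,1)$ satisfy*

$$(1-\alpha')M(z)\ge c_s\qquad\text{and}\qquad(1-\alpha')p_{r^*}-c_s>L.$$

*Then $\alpha'zP(z)\le1$.*

*Proof sketch.* The first condition makes the seller want to sell at least $z$. The second keeps it in the program even if the price is pushed down to $p_{r^*}$. Appendix B.3 has the full proof. ∎

On the curve $\phi$, the fee that induces a seller with cost $c$ to sell $z$ raises

$$F_c(z)=\Big(1-\frac c{\mu(z)}\Big)z\phi(z)=z\,(\mu(z)-c)\Big(1+\frac{z^\lambda}{\mu(z)}\Big).\tag{4}$$

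**Proposition 1.** *In a harmful equilibrium let $c=(1-\alpha)p=p-1/t$. Then $\mu>c$ on $[t,1]$. For every $z\in[t,1]$ with $\mu(z)<\phi(1)$,*

$$z(\mu(z)-c)<F_c(z)\le1.$$

*Proof.* We have $\mu(1)-c=\int_t^1(u^{-2}-u^{\lambda-1})\,du>0$. This gives the first claim and, by (4), the strict inequality.

Next, $c=c_s+\pi_s/t$. Take $\alpha'=1-c/\mu(z)$. By (2),

$$(1-\alpha')M(z)\ge c\ge c_s,\qquad (1-\alpha')p_{r^*}-c_s\ge\frac{c\,\phi(1)}{\mu(z)}-c_s>\frac{\pi_s}t\ge L.$$

Lemma 3 now gives $F_c(z)\le\alpha'zP(z)\le1$. ∎

### 3.3 Constructing harmful equilibria

The next result is a near converse, and supplies all our tight examples.

**Proposition 2.** *Fix $\lambda\in(-1,1]$, $t\in(0,1)$, $p>c_s>0$, $L_\infty\ge0$, and $Y\ge1$ with $\phi(Y)>0$, where $\phi$ and $\mu$ are given by (1). Let $T=t(p-c_s)-L_\infty$. Suppose that*

$$T>1\qquad\text{and}\qquad F_{c_s}(z)<T\ \text{ for all }z\in[t,Y]\text{ with }\mu(z)\ge c_s.\tag{5}$$

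*Then there are $\lambda$-concave curves $P_n$ and retailer costs $c_{r,n}\to\mu(1)>c_s$ such that $y=1$, $\overline Q_n\to Y$, and $P_n\to\phi$ uniformly on $[0,Y]$. For $\lambda=1$ the curves are smooth and strictly concave.*

*For any outside payoffs $L_n\to L_\infty$ and all large $n$, equilibria under $\overline\rho$ exist. Along any sequence of them,*

$$x\to t,\quad \alpha\to\frac T{tp},\quad \pi_r\to T,\quad\pi_s\to L_\infty,\quad CS(x)\to0,\quad\pi_0\to1,\quad CS(y)\to I_\lambda(t).$$

*Proof sketch.* We smooth $\phi$ and let it fall steeply after $Y$. At the kink $t$, the retailer can raise its fee until the seller earns only its outside payoff, with no loss of sales. By (5), this beats both selling alone and inducing a larger output. Appendix B.4 has the full proof. ∎

For $\lambda=1$, condition (5) is easy to arrange. Put $A=p-c_s+t$, so that $\mu(z)-c_s=A-2z$ and $T=t(A-t)-L_\infty$. Whenever $\mu(z)\ge c_s$,

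$$F_{c_s}(z)\le\frac{A^2}8\Big(1+\frac A{2c_s}\Big).\tag{6}$$

So if $A<2\sqrt2$ and $T>1$ are held fixed, Proposition 2 applies for all large $c_s$, with $Y=1$ or $Y=2$.

## 4 Bounding and interpreting the loss

### 4.1 Concave demand

**Theorem 1.** *For concave demand, every equilibrium of either game satisfies*

$$\frac xy>\sqrt2-1\qquad\text{and}\qquad\frac W{W_0}>\frac1{\sqrt2}.$$

*In each game, both bounds are tight along a single sequence on which*

$$\frac{CS(x)}{CS(y)}\to0,\qquad\frac{\pi_r}{\pi_0}\to1,\qquad\frac{\pi_s}{\pi_0}\to0,\qquad\alpha\to0.$$

*Proof.* We need only consider harmful equilibria. In Proposition 1, $\mu(z)-c=t+1/t-2z$, and the condition $\mu(z)<\phi(1)$ means $z>1/2$.

If $t\le1/\sqrt2$, taking $z=1/\sqrt2$ gives $t+1/t<2\sqrt2$. Hence $t>\sqrt2-1$ in all cases. By (3),

$$\frac W{W_0}\ge\frac2{3-t^2}>\frac1{\sqrt2}.$$

For tightness, take $L_\infty=0$ and $t$ slightly above $\sqrt2-1$. Take $T$ so slightly above $1$ that $A=t+T/t<2\sqrt2$. By (6), Proposition 2 applies for large $c_s$. In the fee optimization game, set $L_n=0$. In the full game, choose $\delta_n$ with $c_{r,n}-c_s-\delta_n\to0$, so that $L_n\to0$. Then $W/W_0\to2T/(3-t^2)$. A diagonal sequence with $t\downarrow\sqrt2-1$, $T\downarrow1$ and $c_s\to\infty$ has all the stated limits. ∎

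In the worst case, the program turns the customers' entire surplus into deadweight loss and leaves both firms where they started.

The selection matters. The lowest-price selection $\underline\rho$ of Pabari et al. prices above $p_{r^*}$ only when the seller breaks even. The seller accepts this only if $L=0$, and the retailer then earns $(p-c_s)q(p)$. That is less than the $(p_{r^*}-c_s)y$ it earns at the fee $1-c_s/p_{r^*}$. So $\underline\rho$ has no harmful equilibria, while Theorem 1 shows that no selection has a worse guarantee than $\overline\rho$.

### 4.2 General curvature

For $z\in(0,1]$ let

$$H(z)=\frac1z-\int_z^1u^{\lambda-1}du,\qquad z_\lambda=\begin{cases}(1+\lambda)^{-1/(1+\lambda)}&\lambda>0,\\1&\lambda\le0.\end{cases}$$

The function $H$ decreases strictly from $\infty$ to $1$. Let $t_\lambda\in(0,z_\lambda)$ be the solution of

$$H(t_\lambda)=H(z_\lambda)+z_\lambda^\lambda.$$

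**Theorem 2.** *For $\lambda$-concave demand with $-1<\lambda\le1$, every equilibrium of either game satisfies*

$$\frac xy>t_\lambda\qquad\text{and}\qquad\frac W{W_0}>\frac1{1+I_\lambda(t_\lambda)}.$$

*Both bounds are tight, and both tend to zero as $\lambda\downarrow-1$.*

The proof, in Appendix C, applies Proposition 1 at $z_\lambda$. Some values follow.

| $\lambda$ | Output guarantee | Welfare guarantee |
|---|---|---|
| $1$ (concave) | $\sqrt2-1$ | $1/\sqrt2$ |
| $0$ (log-concave) | $t_0\approx0.318$, where $1/t_0+\ln t_0=2$ | $1/(2-t_0)\approx0.594$ |
| $-1/2$ | $1/4$ | $1/2$ |

In particular, decreasing marginal revenue alone guarantees no positive fraction of welfare.

## 5 Conditioning on the referral fee

The examples of Theorem 1 have fees tending to zero. One might therefore hope for a much better guarantee at the fees seen in practice. We now compute the guarantee at each fee.

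For $\zeta\in(0,1)$ define

$$N(\zeta)=1+\zeta+2\zeta^2+\zeta\sqrt{3+2\zeta+3\zeta^2},$$

$$\alpha(\zeta)=\frac{(1-\zeta)N(\zeta)}{(1-\zeta)N(\zeta)+4\zeta^3},\qquad t(\zeta)=\frac{(1+\zeta)\sqrt{1+\zeta^2}}{N(\zeta)}.\tag{7}$$

Appendix D shows that $\tau(\alpha(\zeta))=t(\zeta)$ defines an increasing bijection $\tau:(0,1)\to(\sqrt2-1,1)$.

**Theorem 3.** *For concave demand, every equilibrium of either game with fee $\alpha$ satisfies*

$$\frac xy\ge\tau(\alpha)\qquad\text{and}\qquad\frac W{W_0}\ge\frac2{3-\tau(\alpha)^2}.$$

*For each $\alpha\in(0,1)$, both bounds are tight along a sequence whose equilibrium fees converge to $\alpha$ and on which $CS(x)/CS(y)\to0$.*

*Proof sketch.* Theorem 1 discarded the last factor in (4). We now keep it and solve $\max_zF_c(z)=1$ exactly, which yields (7). Appendix D has the full proof. ∎

| Fee | $\to0$ | $15\%$ | $30\%$ | $50\%$ | $90\%$ |
|---|---|---|---|---|---|
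| Output guarantee | 0.414 | 0.428 | 0.446 | 0.476 | 0.624 |
| Welfare guarantee | 0.707 | 0.710 | 0.714 | 0.721 | 0.766 |

Nearly the full loss is possible at ordinary fees.

A positive fee cap common to all markets cannot raise the guarantee either, since it eventually fails to bind in the examples of Theorem 1. A market-specific cap at the retailer's own margin $1-c_r/p_{r^*}$ does remove all harm, as the equilibrium regions of Pabari et al. already show. At such fees, Lemma 1(b) rules out any price above $p_{r^*}$.

## 6 The role of the outside option

### 6.1 Strength of the outside option

The outside option limits the fee, so it may also protect customers. We measure its strength by the share of its cost advantage that the seller keeps on leaving:

$$\eta=1-\frac\delta{c_r-c_s}\in(0,1).$$

Let $\underline t(\eta)=\sqrt2-\sqrt{1-2(\sqrt2-1)\eta}$, which lies in $(\eta,1)$, and define

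$$\omega(\eta)=\min_{\underline t(\eta)\le t\le1}\ \frac2{3-t^2}\Big(1+\frac{\eta(1-t)^2}{t-\eta}\Big).\tag{8}$$

**Theorem 4.** *For concave demand, every equilibrium of a full game with strength $\eta$ satisfies $W/W_0\ge\omega(\eta)$. For every $\eta\in(0,1)$, the bound is tight among games with that strength, and $\omega(\eta)<1$.*

*Proof sketch.* A drop in output is possible only if the cost advantage is large enough, and the seller must receive a share $\eta$ of that advantage. This bounds $\pi_s$ in (3) from below. A further use of Lemma 3 gives the range of $t$. Appendix E.1 has the full proof. ∎

Numerically, $\omega(1/4)\approx0.835$, $\omega(1/2)\approx0.903$ and $\omega(3/4)\approx0.955$. The outside option helps substantially, but no strength below $1$ eliminates the loss.

### 6.2 Comparison with direct competition

If the seller can trade alone, closing the program leads to the leaving subgame. Its welfare is $W^{(\ell)}=L+CS(q(p^{(\ell)}))$, which counts $\delta$ as a real cost.

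**Theorem 5.** *For concave demand, every equilibrium of the full game satisfies*

$$\frac W{W^{(\ell)}}>\frac2{1+2\sqrt2},$$

*and the bound is tight. If $p^{(\ell)}<c_r$, then $W\ge W^{(\ell)}$.*

The proof is in Appendix E.2. The program is therefore safe when the retailer would not constrain the seller's price anyway. When it replaces actual price competition, it can destroy almost $48\%$ of welfare.

## 7 Conclusion and future work

The gains identified by Pabari et al. do not extend to a general guarantee that revenue sharing improves the market. For concave demand, what survives across pure equilibria with undominated retailer prices is exactly a $1/\sqrt2$ share of the retailer's stand-alone welfare, and no positive share of consumer surplus. Several questions remain:

- Our examples use $\overline\rho$, while $\underline\rho$ causes no loss relative to the retailer alone. What is the exact guarantee under intermediate bargaining power?
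- What is the guarantee when the fee and the outside option are both given?
- How do the constants change when one fee must serve many products?

## A Notation table

| Notation | Description |
|---|---|
| $P,\ M$ | Inverse demand and marginal revenue |
| $y,\ \pi_0,\ W_0$ | Output, profit and welfare of the retailer alone |
| $x,\ p,\ W$ | Equilibrium output, price and welfare |
| $t$ | Output ratio $x/y$ in a harmful equilibrium |
| $L,\ p^{(\ell)},\ W^{(\ell)}$ | Seller payoff, price and welfare after leaving |
| $\check p,\ p^\circ$ | Lowest allowed retailer price; highest price it would not undercut |
| $\phi,\ \mu,\ F_c$ | Comparison curve, its marginal revenue, and its fee revenue |
| $I_\lambda(t)$ | $\int_t^1u^\lambda du$, equal to $(1-t^2)/2$ for $\lambda=1$ |

## B Equilibrium analysis – proofs

### B.1 Marginal revenue

Let $g(z)=-P'(z)z^{1-\lambda}$, which is positive and nondecreasing. Then $M(z)=P(z)-g(z)z^\lambda$. For $z_1<z_2$,

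$$M(z_1)-M(z_2)\ge g(z_1)\Big(\int_{z_1}^{z_2}u^{\lambda-1}du+z_2^\lambda-z_1^\lambda\Big)=(1+\lambda)\,g(z_1)\int_{z_1}^{z_2}u^{\lambda-1}du>0.$$

Revenue $zP(z)$ is therefore strictly concave. It vanishes at both ends and has slope $p_{\max}$ at zero, so $M$ takes each value in $(0,p_{\max})$ exactly once.

### B.2 Proofs of Lemmas 1 and 2

*Lemma 1.* For (a), the retailer is strictly cheaper, so $p_r$ is a local maximizer of the single-peaked function $\pi_{r,r}$.

For (b), undercutting $p$ gives the retailer payoffs with supremum $\pi_{r,r}(\min\{p,p_{r^*}\})$.

For (c), the seller wins at every price up to $p_r\ge\check p$. On that range, $\pi_{s,s}$ is uniquely maximized at $\min\{p_r,p_{s^*}\}$. The maximum is at least $\pi_{s,s}(\check p)>0$, so this price is the unique best response.

If $L=0$, the seller stays because it can secure zero. Otherwise take $\alpha$ so small that $\check p=p_{r_{\rm ind}}$ and $\alpha p^{(\ell)}<\delta$. By (c), the seller earns at least $\pi_{s,s}(p^{(\ell)})>L$. It stays, and the retailer earns a positive amount. So a fee at which the seller leaves is never optimal. ∎

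*Lemma 2.* We first check that undercutting $p$ is unprofitable exactly when $p\le p^\circ$.

- For $p\le p_{r^*}$, it is unprofitable exactly when $p\le p_{r_{\rm ind}}$.
- For $p>p_{r^*}$, it is unprofitable exactly when $\pi_{r,s}(p)\ge\pi_0$.

Now $\pi_{r,s}$ decreases strictly to zero on $[p_{r^*},p_{\max}]$, and $\pi_{r,s}(p_{r^*})>\pi_0$ exactly when $p_{r_{\rm ind}}>p_{r^*}$. This proves the claim and shows that $p^\dagger$ is well defined.

In the first case of the definition of $\overline\rho$, the seller best responds with a nonnegative payoff, and the retailer does not want to undercut. In the second case, $p_{s_{\rm ind}}>p^\circ=p^\dagger>p_{r^*}$. The seller would lose money by winning, and the retailer would earn less than $\pi_0$ by yielding. In both cases $p_r\ge\check p$.

The retailer earns at most $\pi_0$ when it sells itself or when the seller sells at $p^\circ$. It can therefore earn more only at $p_{s^*}$. Conversely, if $\pi_{r,s}(p_{s^*})>\pi_0$, then undercutting $p_{s^*}$ is unprofitable. Thus $p_{s_{\rm ind}}<p_{s^*}\le p^\circ$, and $\overline\rho$ selects $p_{s^*}$. ∎

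### B.3 Proof of Lemma 3

Evaluate all key prices at the fee $\alpha'$. Revenue increases wherever $M>0$, and in particular on $[0,1]$.

If $p_{r_{\rm ind}}<p_{r^*}$, then

$$\alpha'zP(z)\le\alpha'p_{r^*}<p_{r^*}-c_r=\pi_0\le1.$$

Otherwise $\check p=p_{r^*}$, and the second hypothesis gives $p_{s_{\rm ind}}<\check p$. By Lemma 1(c), the seller earns at least $\pi_{s,s}(p_{r^*})>L$, so it stays. It sells a quantity $z'$ between $z_s=q(p_{s^*})$ and $\max\{z_s,1\}$.

The first hypothesis gives $M(z)\ge p_{s_{\rm ind}}=M(z_s)$, so $z\le z_s\le z'$. Also $M(z')\ge\min\{p_{s_{\rm ind}},c_r\}>0$. The deviation to $\alpha'$ therefore earns $\alpha'z'P(z')\ge\alpha'zP(z)$. This cannot exceed the equilibrium payoff $1$. ∎

### B.4 Proof of Proposition 2

**The curves.** For $n\ge4$ set $P_n(0)=p$ and

$$-P_n'(u)=\frac1n+u^{\lambda-1}\Big(\frac{u^n}{u^n+t^n}+\frac1n\Big(\frac uY\Big)^n\Big),$$

up to the zero $\overline Q_n$ of $P_n$. The function $-P_n'(u)u^{1-\lambda}$ is strictly increasing, so the curve is $\lambda$-concave. For $\lambda=1$, its inverse is smooth and strictly concave.

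On $[0,Y]$, the functions $-P_n'$ are uniformly bounded. They converge to $0$ on $[0,t)$ and to $u^{\lambda-1}$ on $(t,Y]$. Hence $P_n\to\phi$ uniformly on $[0,Y]$, and pointwise

$$M_n\to p\ \text{ on }[0,t),\qquad M_n\to\mu\ \text{ on }(t,Y].\tag{9}$$

For every $Y'>Y$, the integral of the last term over $[Y,Y']$ diverges. Since $\phi(Y)>0$, we have $\overline Q_n>Y$ for large $n$, and $\overline Q_n\to Y$.

Set $c_{r,n}=M_n(1)$. Then $y=1$, $c_{r,n}\to\mu(1)<p$, $\pi_0=-P_n'(1)\to1$ and $CS(1)\to I_\lambda(t)$. Since $p-c_s>1/t$,

$$\mu(1)-c_s>\int_t^1(u^{-2}-u^{\lambda-1})\,du>0.$$

So the costs are valid for large $n$.

**The retailer's problem.** For $0\le z\le M_n^{-1}(c_s)$, let

$$F_n(z)=\Big(1-\frac{c_s}{M_n(z)}\Big)zP_n(z).$$

This function is continuous and vanishes at both endpoints. At an interior point it equals $\pi_{r,s}(p_{s^*})$ for the fee $1-c_s/M_n(z)$, at which $q(p_{s^*})=z$. Call $z$ *feasible* if the seller would stay, that is, if

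$$z(P_n(z)-c_s)-F_n(z)\ge L_n.\tag{10}$$

Let $V_n$ be the maximum of $F_n$ over the compact feasible set.

Define $k^*$ by $(1-c_s/k^*)tp=T$. Since $F_{c_s}(t)<T\le t(p-c_s)$, we have $\mu(t)<k^*\le p$. Fix $k\in(\mu(t),k^*)$. By (9) and monotonicity, $M_n^{-1}(k)\to t$. At these points $F_n$ tends to $(1-c_s/k)tp<T$, so the left side of (10) tends to a limit above $L_\infty$. The points are therefore feasible for large $n$. Letting $k\uparrow k^*$ gives

$$\liminf V_n\ge T>1.\tag{11}$$

Thus $V_n>\pi_0$ for large $n$. By Lemma 2, the equilibria under $\overline\rho$ then correspond exactly to the feasible maximizers of $F_n$. In particular, they exist.

**Convergence.** Let $z_n$ be feasible maximizers, and pass to a subsequence with $z_n\to z\in[0,Y]$.

Suppose $z>t$. Compare $z_n$ with a fixed $z'\in(t,z)$ and let $z'\uparrow z$. Monotonicity and (9) give $\limsup M_n(z_n)\le\mu(z)$ and $\limsup P_n(z_n)\le\phi(z)$. Hence $\mu(z)\ge c_s$ and $\limsup V_n\le F_{c_s}(z)<T$, contradicting (11).

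So $z\le t$. By (10), $\limsup V_n\le z(p-c_s)-L_\infty\le T$. Together with (11), this forces $z=t$ and $V_n\to T$. The other limits follow from the uniform convergence of $P_n$ to $\phi$, which equals $p$ on $[0,t]$. ∎

## C General curvature – proofs

We prove Theorem 2. Let $K(z)=H(z)+z^\lambda$. Then

$$K'(z)=z^{-2}\big((1+\lambda)z^{1+\lambda}-1\big),$$

so $z_\lambda$ minimizes $K$ on $(0,1]$, with value $H(t_\lambda)$. When $c=p-1/t$, equation (1) gives

$$z(\mu(z)-c)=1+z\,(H(t)-K(z)).\tag{12}$$

**The bounds.** Suppose a harmful equilibrium has $t\le t_\lambda$, so that $z_\lambda\in[t,1]$. The difference $\phi(1)-\mu(z_\lambda)$ equals $1$ if $\lambda\le0$, and $(1/z_\lambda-1)/\lambda>0$ if $\lambda>0$. So Proposition 1 applies at $z_\lambda$. By (12) it gives $H(t)<H(t_\lambda)$, which contradicts $t\le t_\lambda$. The welfare bound follows from (3).

**Tightness.** Fix $t\in(t_\lambda,1)$, $Y=1$ and $L_\infty=0$, and first let $p=c_s+1/t$. By (12), $z(\mu(z)-c_s)$ is independent of $c_s$, and its maximum on $[t,1]$ is below $1$. The last factor in (4) tends to $1$ uniformly as $c_s\to\infty$. So $\max F_{c_s}<1$ for large $c_s$.

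Raising $p$ slightly preserves this and makes $T>1$. Proposition 2, with $L_n$ as in Theorem 1, gives $x/y\to t$ and $W/W_0\to T/(1+I_\lambda(t))$. Now let $T\downarrow1$ and $t\downarrow t_\lambda$.

**The limit.** For $\lambda\le0$ we have $H(t_\lambda)=2$. For each fixed $t$, $H(t)\to1$ as $\lambda\downarrow-1$. Hence $t_\lambda\to0$, and $\liminf I_\lambda(t_\lambda)\ge\ln(1/\varepsilon)$ for every $\varepsilon\in(0,1)$. ∎

## D Conditioning on the referral fee – proofs

We prove Theorem 3. For $\lambda=1$, $c=p-1/t$ and $a=t+1/t$, equation (4) becomes

$$F_c(z)=G(z;a,c):=z(a-2z)+\frac{z^2(a-2z)}{a-2z+c}.$$

For $0<z\le1<a/2$, this is strictly increasing in $a$ and strictly decreasing in $c>0$.

**Solving $\max G=1$.** Put $B=a+c$ and $k=B-2z$. Then

$$G=\tfrac14(1-c/k)(B^2-k^2).$$

This is strictly concave in $k>0$, and stationary where $2k^3=c(B^2+k^2)$. For $\zeta\in(0,1)$ choose

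$$B(\zeta)=\frac{2\sqrt{1+\zeta^2}}{1-\zeta^2},\qquad c(\zeta)=\frac{4\zeta^3}{(1-\zeta^2)\sqrt{1+\zeta^2}},$$

$$a(\zeta)=B(\zeta)-c(\zeta)=\frac{2(1+\zeta+2\zeta^2)}{(1+\zeta)\sqrt{1+\zeta^2}}.$$

Substitution shows that the stationary point is $k=\zeta B$, and that the maximum is

$$\frac{B^2(1-\zeta^2)^2}{4(1+\zeta^2)}=1.$$

It is attained at $z(\zeta)=\sqrt{1+\zeta^2}/(1+\zeta)\in(1/\sqrt2,1)$.

The identity

$$(1+\zeta+2\zeta^2)^2-(1+\zeta)^2(1+\zeta^2)=\zeta^2(3+2\zeta+3\zeta^2)$$

shows that $a(\zeta)>2$ and that $t(\zeta)$ in (7) is the root of $t+1/t=a(\zeta)$ in $(0,1)$. Since $N(\zeta)\ge(1+\zeta)^2$, we have $t(\zeta)\le z(\zeta)$. Finally,

$$t(\zeta)c(\zeta)=\frac{4\zeta^3}{(1-\zeta)N(\zeta)},\qquad\text{so}\qquad\alpha(\zeta)=\frac1{1+t(\zeta)c(\zeta)}.$$

**Monotonicity.** The ratio $N(\zeta)/\zeta^3$ is decreasing, so $\alpha(\zeta)$ decreases strictly from $1$ to $0$.

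The function $c(\zeta)$ is strictly increasing. If $\zeta<\zeta'$ and $a(\zeta')\le a(\zeta)$, then

$$1=G(z(\zeta');a(\zeta'),c(\zeta'))<G(z(\zeta');a(\zeta),c(\zeta))\le1,$$

which is impossible. So $a(\zeta)$ increases strictly from $2$ to $2\sqrt2$, and $t(\zeta)$ decreases strictly from $1$ to $\sqrt2-1$. Hence $\tau$ is an increasing bijection.

**The bounds.** By Theorem 1, a harmful equilibrium has $t=t(\zeta)$ for some $\zeta$. Proposition 1 applies at $z(\zeta)$ and gives $G(z(\zeta);a(\zeta),c)\le1$. Hence $c\ge c(\zeta)$.

Since $\alpha pt=1$ and $p=c+1/t$, the fee is $\alpha=1/(1+tc)\le\alpha(\zeta)$. Therefore $\tau(\alpha)\le t$, and (3) gives the welfare bound.

**Tightness.** Take $t=t(\zeta)$, $Y=1$, $L_\infty=0$, and $c_s$ slightly above $c(\zeta)$. With $p=c_s+1/t$, we have $F_{c_s}=G(\cdot\,;a(\zeta),c_s)<1$ on $[t,1]$. Raising $p$ slightly gives (5). Proposition 2, with $L_n$ as in Theorem 1, then yields

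$$\frac xy\to t,\qquad\frac W{W_0}\to\frac{2T}{3-t^2},\qquad\alpha\to\frac T{T+tc_s},\qquad\frac{CS(x)}{CS(y)}\to0.$$

Now let $T\downarrow1$ and $c_s\downarrow c(\zeta)$. ∎

## E The role of the outside option – proofs

### E.1 Proof of Theorem 4

Let $D(t)=(1-t)^2/(t-\eta)$. This function decreases strictly on $(\eta,1]$, and $D(\underline t(\eta))=2\sqrt2-2$. The objective in (8) has value $1$ and derivative $1$ at $t=1$, so $\omega(\eta)<1$.

We may therefore assume $W<W_0$, so that the equilibrium is harmful. By (3) and Theorem 1,

$$\pi_s<\frac{1-t^2}2<\sqrt2-1,\qquad\frac W{W_0}\ge\frac{2(1+\pi_s)}{3-t^2}.\tag{13}$$

Let $A=p-c_s+t=t+(1+\pi_s)/t>2$.

**The seller's payoff.** By (2), $c_r-c_s\ge\mu(1)-c_s=A-2$. Since $q(c_r)\ge1$,

$$\pi_s\ge L\ge\eta(c_r-c_s)\,q(c_r)\ge\eta(A-2).$$

Substituting $\pi_s=t(A-t)-1$ gives $(t-\eta)(A-2)\ge(1-t)^2$. Hence

$$t>\eta,\qquad A-2\ge D(t),\qquad\pi_s\ge\eta D(t).\tag{14}$$

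**The range of $t$.** We claim that $A\le2\sqrt2$. If $t\ge1/\sqrt2$, then (13) gives $A<(3+t^2)/(2t)\le2/t\le2\sqrt2$.

Otherwise put $z=1/\sqrt2$, $w=A-2z=\mu(z)-c_s$ and $\alpha'=w/p_{r^*}$. By (2),

$$p_{r^*}\ge\phi(1)=\mu(z)+\sqrt2-1.$$

So $\alpha'\in(0,1)$, and

$$(1-\alpha')M(z)\ge(1-\alpha')\mu(z)\ge\mu(z)-w=c_s,$$

$$(1-\alpha')p_{r^*}-c_s=p_{r^*}-\mu(z)\ge\sqrt2-1>\pi_s\ge L.$$

Lemma 3 gives $1\ge\alpha'zP(z)\ge wz=A/\sqrt2-1$, which proves the claim.

By (14), $D(t)\le2\sqrt2-2$, so $t\ge\underline t(\eta)$. Combining (13) and (14) now gives $W/W_0\ge\omega(\eta)$.

**Tightness.** Fix $t\in(\underline t(\eta),1)$ and $d\in(D(t),2\sqrt2-2)$. Take $A=2+d$, $L_\infty=\eta d$ and $Y=1$. Then

$$T=1+(t-\eta)d-(1-t)^2>1.$$

By (6), Proposition 2 applies for large $c_s$, and $d_n=c_{r,n}-c_s\to d$.

Set $\delta_n=(1-\eta)d_n$, so that every game has strength $\eta$. Demand at prices up to $c_{r,n}$ lies between $1$ and $\overline Q_n$. Thus $\eta d_n\le L_n\le\eta d_n\overline Q_n$, and $L_n\to L_\infty$. It follows that

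$$\frac W{W_0}\to\frac{2(T+\eta d)}{3-t^2}.$$

As $d\downarrow D(t)$, this tends to the objective in (8). That objective is continuous in $t$, so its minimum is approached. ∎

### E.2 Proof of Theorem 5

Since $\pi_s\ge L>0$, the seller fulfills demand. Its price $p$ is at most $p_{s^*}$, or it would cut to $p_{s^*}$. Note also that $p\le p^{(\ell)}$ implies $W\ge\pi_s+CS(x)\ge W^{(\ell)}$.

**Case (i), $p^{(\ell)}<c_r$.** Here $L$ is the unconstrained monopoly profit at cost $c_s+\delta$. We have $L\le\pi_s\le(p-p_{s_{\rm ind}})q(p)$, which forces $p_{s_{\rm ind}}\le c_s+\delta$. Monopoly prices increase with cost, so $p\le p_{s^*}\le p^{(\ell)}$. Hence $W\ge W^{(\ell)}$.

**Case (ii), $p^{(\ell)}=c_r$.** We may assume $p>c_r$. Concave demand lies below its tangent at $p_{r^*}$, whose slope is $-y/(p_{r^*}-c_r)$. Therefore $\int_{c_r}^{p_{r^*}}q\le\frac32\pi_0$, and

$$W^{(\ell)}\le\pi_s+CS(y)+\tfrac32\pi_0.\tag{15}$$

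If $x\ge y$, Lemma 1(b) gives $\pi_r+CS(x)\ge\int_0^x(P-c_r)\ge\pi_0+CS(y)$. So $W\ge\frac23W^{(\ell)}$.

If $x<y$, use the units of Section 3.2. Then (15) gives $W^{(\ell)}\le\pi_s+CS(t)+(4-t^2)/2$. By (3) and Theorem 1,

$$\frac W{W^{(\ell)}}\ge\frac2{4-t^2}>\frac2{1+2\sqrt2}.$$

**Tightness.** Use the full-game construction of Theorem 1 with $Y=2$. The price $p^{(\ell)}$ lies between $c_s+\delta_n$ and $c_{r,n}$, so it converges to $\mu(1)=\phi(2)$. Since $L_n\to0$,

$$W^{(\ell)}\to\int_0^2(\phi(u)-\phi(2))\,du=\frac{4-t^2}2,$$

while $W\to T$. Letting $T\downarrow1$ and $t\downarrow\sqrt2-1$ gives the ratio $2/(1+2\sqrt2)$. ∎
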